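\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Log-barriers and volume in codimension $m$]
{Log-barriers, Cram\'er transform and the volume of a polytope of
codimension $m$ within a factor $\e^{o(m)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic polynomial-time algorithm that approximates within a
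factor $\e^{o(m)}$ the volume of any rational polytope $\{x\ge0:Ax=y\}$ with
$m$ independent equations and a strictly positive point, whatever the number
of variables. It also applies to the integral of $\e^{c'x}$ when the associated
linear program and its dual are strictly feasible. The Cram\'er transform of
this integral is the minimum of the dual logarithmic barrier, which gives a
factor $\e^{O(m)}$ by a theorem of Barvinok and Rudelson. We correct the barrier
on $O_\epsilon(m)$ coordinates and obtain a factor $\e^{\epsilon m}$ in time
$C(\epsilon)$ times a fixed polynomial. The function $C$ is computable but grows
very fast.
\end{abstract}

\keywords{Logarithmic Barrier Function; Cram\'er transform; volume of
polytopes; deterministic approximation}
\subjclass{90C05 90C25 52B55 68W25}
\maketitle

\section{Introduction}

Let $A\in\Q^{m\times n}$ have rank $m$, with $1\le m<n$, and let $y\in\Q^m$ and
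$c\in\Q^n$. Consider the linear program
\[
\mathbf{P}:\quad\max_x\,\{c'x: x\in\Omega(y)\},\qquad
\Omega(y):=\{x\in\R^n_+: Ax=y\}.
\]
Throughout, $\mathbf P$ and its dual are assumed to be strictly feasible:
\begin{equation}\label{slater}
Ax=y\ \mbox{ for some }x>0,\qquad A'\lambda>c\ \mbox{ for some }\lambda\in\R^m .
\end{equation}
The second condition is automatic when $\Omega(y)$ is nonempty and bounded.
With $\sigma$ the $(n-m)$-dimensional Lebesgue measure, let
\begin{equation}\label{defv}
v(y):=\frac{1}{\sqrt{\det AA'}}\int_{\Omega(y)}\e^{c'x}\,d\sigma(x).
\end{equation}
Up to the determinant, $v(y)$ is the volume of $\Omega(y)$ when $c=0$. When $c$
is replaced with $pc$, it is the $p$th power of the $L^p$-norm of $\e^{c'x}$.

The Laplace transform of $v$ is $\prod_i(A'\lambda-c)_i^{-1}$. So the
\emph{Cram\'er transform} of $v$, that is, the Legendre-Fenchel transform of the
logarithm of its Laplace transform, is the minimum of
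\begin{equation}\label{lbf}
\phi(\lambda):=\lambda'y-\sum_{i=1}^n\ln(A'\lambda-c)_i ,
\end{equation}
the \emph{Logarithmic Barrier Function} (LBF) of the dual of $\mathbf P$.
Lasserre and Zeron \cite{LZ} established this correspondence for general convex
programs, as an explanation of where the LBF comes from. It links two
quantities of very different complexity: $\min\phi$ can be computed in
polynomial time, whereas computing a volume is \#P-hard \cite{DF}. We ask how
accurately the transform can be undone, deterministically and in polynomial
time.

With randomness, any relative accuracy is possible \cite{DFK}. Without it, the
factor is $d^{\Omega(d)}$ for a $d$-dimensional body given by an oracle
\cite{BF}, and the known oracle algorithms with factor $(1+\epsilon)^d$ take
exponential time \cite{DV,Da}. For $\Omega(y)$, Barvinok and Hartigan \cite{BH}
proposed an estimate built from the minimum of $\phi$ and its Hessian. Barvinok
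and Rudelson \cite{BR} proved that it always gives the volume within a factor
$\gamma^m$, with $\gamma=4.89$ for large $m$. We know of no earlier general
bound of smaller order in $m$. Deterministic bounds in terms of the dimension
are studied in \cite{LSq}, and accurate algorithms exist for special families;
see e.g.\ \cite{Ba,GN}. The analogous step for the permanent, from a constant
base to $(1+\epsilon)^n$ and to $\e^{o(n)}$, was taken recently by Dong and Jain
\cite{DJ} and by Kudria, Luo and Majid \cite{KLM}.

\smallskip
{\bf Contribution.} Under (\ref{slater}), we compute $\ln v(y)$
deterministically within $\epsilon m$, in time $C(\epsilon)s^a$, where $s$ is
the length of the input and $a$ is an absolute constant (Theorem \ref{main}).
The error does not depend on $n$, and the exponent $a$ does not depend on
$\epsilon$. Hence a single polynomial-time algorithm approximates $v(y)$ within
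a factor $\e^{o(m)}$ (Corollary \ref{sub}). A factor $\exp(m^{1-\beta})$ with
$\beta>0$ would already give a deterministic fully polynomial approximation
scheme (Remark \ref{power}). The proof has three parts.

$\bullet$ We first show that, up to $\epsilon m$, $\ln v(y)$ is the value of a
concave program on $\Omega(y)$ (Theorem \ref{formula}). Its objective is the
primal LBF on all but $O_\epsilon(m)$ coordinates, plus a correction $\Psi$ on
the others. The main point is that once the mean of every coordinate is
prescribed, as in Plefka's free energy \cite{Pl}, the law of one coordinate can
be changed at a cost that is uniform in all the others. This allows a Lindeberg
replacement argument.

$\bullet$ Next, $\nabla\Psi$ is approximated, uniformly in the dimension, by
a fixed polynomial in the data, whose terms are sums indexed by graphs
\emph{without bridges} (Theorem \ref{gradient}). Graph expansions of iterative
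algorithms are familiar for random matrices \cite{BLM}. Here the matrix is an
arbitrary positive semidefinite one of bounded norm.

$\bullet$ Finally, although direct evaluation of such a sum takes a time whose
exponent grows with the graph, a bounded number of matrix products
approximates it well enough (Lemma \ref{evaluate}). This builds on a bound of
Mingo and Speicher \cite{MS}.

The result is theoretical. We prove only that $C(\epsilon)$ is computable, and
the resulting ratio $o(m)/m$ tends to zero extremely slowly.

\section{Main result}

Constants in $O(\cdot)$ are absolute. We write $|\cdot|$ for the Euclidean norm,
$\one$ for the vector of ones, $t_-:=\max(-t,0)$, and $\Ent$ for differential
entropy. Products, powers and negative parts of vectors are taken
coordinatewise.

\subsection{Preliminary results}

We use two standard facts \cite{BGVV}. Marginals of log-concave functions are
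log-concave (Pr\'ekopa). A real log-concave random variable $S$ satisfies
$\E|S|^r=O((\E|S|)^r)$ for $r=2,3,4$ (Borell). Also, by Jensen's inequality, if
$w\ge0$ and $S$ is a centered random vector with a density, then
\begin{equation}\label{gibbs}
\inf_u\,\ln\int\e^{u'\xi}w(\xi)\,d\xi\ \ge\ \Ent(S)+\E\ln w(S).
\end{equation}
Equality holds if the density of $S$ is proportional to $\e^{u'\xi}w(\xi)$ for
some $u$. We then call $S$ the \emph{centered tilt} of $w$. It exists whenever
the infimum is attained in the interior of the set where the integral is finite.

A \emph{network} is a finite connected multigraph, loops allowed, with a root
$o$, in which each edge $e=(u,w)$ is oriented and carries a $k\times k$ matrix
$T_e$ of operator norm at most $1$. Its \emph{value} is the vector
\[
\val_i:=\sum_{\iota:\ \iota(o)=i}\ \prod_{e=(u,w)}T_e(\iota(u),\iota(w)),
\qquad i=1,\ldots,k,
\]
where $\iota$ runs over the maps from the vertices to $\{1,\ldots,k\}$. An edge
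may be reversed by transposing its matrix, and a loop acts as a weight on its
vertex. A \emph{bridge} is an edge whose removal disconnects the graph. A
connected graph has no bridge if and only if it can be built from any one of its
vertices by adding \emph{ears}. These are paths whose inner vertices are new and
whose ends, possibly equal, are already present.

The first lemma is a rooted form of the bound in \cite{MS}, with the same proof.

\begin{lemma}\label{bounded}
A network without bridges satisfies $|\val_i|\le1$ for all $i$.
\end{lemma}

\begin{proof}
Start from $o$, with one free incoming and one free outgoing edge, and add the
ears one at a time, keeping the orientation acyclic. If the ends of an ear are
distinct, direct it according to a topological order. If both ends are $u$,
first split $u$ into a vertex $u^-$ with the incoming edges and a vertex $u^+$
with the outgoing edges. Join $u^-$ to $u^+$ by an edge carrying the identity,
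and direct the ear from $u^-$ to $u^+$. This does not change the value.

In the end each vertex has $r\ge1$ incoming and $t\ge1$ outgoing edges. Assign
to it the operator $\sum_i\mathbf e_i^{\otimes t}(\mathbf e_i^{\otimes r})'$, of
norm $1$, where $(\mathbf e_i)$ is the standard basis. Compose these operators
and the edge matrices, tensored with identities, in topological order. The
result is a $k\times k$ matrix of norm at most $1$ whose diagonal is $\val$.
\end{proof}

\begin{lemma}\label{evaluate}
Given a network with rational matrices on a graph $\mathcal G$ without bridges,
and a rational $\tau\in(0,1)$, one can compute a vector within $\ell^1$-distance
$\tau k$ of its value with $C(\mathcal G,\tau)k^3$ arithmetic operations. The
bit complexity is $C(\mathcal G,\tau)$ times a fixed polynomial in the input
length. Here $C$ is a computable function.
\end{lemma}

\begin{proof}
We use induction on the number of vertices; with one vertex the value is
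computed directly. Otherwise, disregard the loops and consider the last ear of a
construction starting from $o$.

If this ear has an inner vertex, that vertex is not the root and has exactly two
edges besides its loops. Summing over its index replaces them with one edge,
whose matrix is a product $T_1DT_2$ with $D$ diagonal. The new network has the
same value, no bridge and fewer vertices.

Otherwise the ear is one edge $e=(u,w)$, where $u\ne w$ and we may assume
$w\ne o$. The graph $\mathcal G-e$ is connected and has no bridge. Write
$T_e=S+R$, where $R$ collects the entries of absolute value at most $\tau/2$.

The contribution of $R$ to the value has $\ell^1$-norm at most $\tau k/2$.
Indeed, this norm is the sum over all $\iota$, after a loop with suitable signs
has been added at $o$. Fix $\iota(u)=i$. Then $R(i,\cdot)$ is a weight at $w$
bounded by $\tau/2$. Lemma \ref{bounded}, applied to $\mathcal G-e$ with root
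$u$, bounds this part of the sum by $\tau/2$.

The matrix $S$ has at most $4/\tau^2$ nonzero entries in each row and column. By
greedy edge coloring, it is a sum of at most $8/\tau^2$ matrices, each the
product of a diagonal matrix of norm at most $1$ and a permutation matrix. For
each of them, $\iota(w)$ is a fixed permutation of $\iota(u)$. So we may
contract $e$, permuting the matrices at $w$ accordingly and adding a loop. This
gives at most $8/\tau^2$ networks with no bridge and fewer vertices, which we
evaluate with accuracy $\tau^3/16$.

The recursion tree has size bounded in terms of $\mathcal G$ and $\tau$. Over a
common denominator, each level multiplies bit lengths by a factor depending only
on $\mathcal G$ and adds $O(\log k)$.
\end{proof}

\subsection{A corrected barrier for the primal}

The function $\phi$ is self-concordant, and by (\ref{slater}) it has a
minimizer. Standard convex minimization \cite{GLS,NN} gives in polynomial time a
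rational $\lambda_0$ at which the Newton decrement of $\phi$ is at most $1/4$.
Put
\[
D:=\diag(A'\lambda_0-c)^{-1},\quad \Gamma:=AD^2A',\quad
B:=\Gamma^{-1/2}AD,\quad b:=\Gamma^{-1/2}y .
\]
Then $\Gamma=\nabla^2\phi(\lambda_0)$ and the decrement is $|b-B\one|$. Since
$BB'=I$, the columns $B_i$ satisfy $|B_i|\le1$ and $\sum_i|B_i|^2=m$. The
rational point $x^0:=\one+B'(b-B\one)$ satisfies $Bx^0=b$ and
$|x^0-\one|\le1/4$.

Let $X$ have $n$ independent standard exponential coordinates, and let $\rho$ be
the log-concave density of $BX$. The change of variables $x\mapsto Dx$ in
(\ref{defv}) gives, as in \cite{BH},
\begin{equation}\label{exact}
\ln v(y)=\phi(\lambda_0)-\tfrac12\ln\det\Gamma+\ln\rho(b).
\end{equation}
So the task is to compute $\ln\rho(b)$.

Let $\chi(t):=t-1-\ln t$, and $\chi(x):=\sum_i\chi(x_i)$ for a vector $x>0$.
We have the crude bounds
\begin{equation}\label{crude}
\ln\rho(b)\le m,\qquad
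\ln\rho(Bx)\ge-|x-\one|^2-2m\quad\mbox{for }x\in[\tfrac12,\tfrac32]^n .
\end{equation}
The first follows from \cite[\S4.6]{BR}, where it is shown that
$\|\rho\|_\infty\le1.19^m$ whenever $BB'=I$. For the second, let $Y:=B(xX)$,
which has mean $Bx$ and covariance at most $\frac94I$. Its relative entropy with
respect to $BX$ is at most that of $xX$ with respect to $X$, which is
$\chi(x)\le|x-\one|^2$. By concavity of $\ln\rho$,
\[
\ln\rho(Bx)\ge\E\ln\rho(Y)\ge-\chi(x)-\Ent(Y)
\ge-|x-\one|^2-\tfrac m2\ln(\tfrac92\pi\e).
\]

Now fix a rational $\theta>0$, smaller than a suitable absolute constant, and
set
\begin{equation}\label{param}
\delta:=\theta^3,\qquad\eta:=\theta^{12},\qquad\alpha:=\eta^3,\qquad
\kappa:=\eta^{-3},\qquad M:=\eta^{-5}.
\end{equation}
For log-concave functions $\mu_1,\ldots,\mu_n$ on $\R$, each positive on some
interval, let
\[
\J(\mu_1,\ldots,\mu_n):=\inf_{u\in\R^n}\ln\int_{\R^n}
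\exp\Big(u'\xi-\frac{|B\xi|^2}{2\delta}\Big)\prod_i\mu_i(\xi_i)\,d\xi .
\]
Multiplying $\mu_i(t)$ by $\e^{at}$ does not change $\J$. For $r>0$, let $w_r$
be the indicator of $[-r,\infty)$, and let $e_r(t):=r^{-1}\e^{-1-t/r}w_r(t)$ be
the centered exponential density of variance $r^2$. For $x>0$ with $Bx=b$,
define
\begin{equation}\label{defF}
F(x):=-\one'x+\J(w_{x_1},\ldots,w_{x_n})=-\chi(x)+\J(e_{x_1},\ldots,e_{x_n}).
\end{equation}
Taking $u=0$ in the last term, and applying Jensen's inequality to it, give
respectively
\begin{equation}\label{Fbounds}
F(x)\le-\chi(x)\le0,\qquad
F(x^0)\ge-\chi(x^0)-\sum_i\frac{(x_i^0)^2|B_i|^2}{2\delta}\ge-\frac m\delta .
\end{equation}

\begin{lemma}\label{smooth}
The function $F$ is concave and attains its maximum $F^*$, and
\[
\ln\rho(b)=F^*-\tfrac m2\ln(2\pi\delta)+O(\theta m).
\]
\end{lemma}

\begin{proof}
Let $K(u):=\ln\E\exp(u'X-|BX-b|^2/2\delta)$. Substituting $X=x+\xi$ shows that
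$F(x)=\inf_u\{K(u)-u'x\}$. Hence $F$ is concave, and
$F(x)\le K(B'\lambda)-\lambda'b$ for all $\lambda$. The right side is finite and
smooth in $\lambda$. It is coercive because $b$ is interior to the support of
$BX$, so it has a minimizer $\lambda^*$. Let $x^*>0$ be the mean of $X$ under
the normalized log-concave measure that defines $K(B'\lambda^*)$. Then $Bx^*=b$
by optimality, and $F(x^*)=K(B'\lambda^*)-b'\lambda^*$ by Jensen's inequality.
Thus $x^*$ maximizes $F$, and with $W\sim N(0,\delta I_m)$,
\[
R:=F^*-\tfrac m2\ln(2\pi\delta)=\inf_\lambda\,\ln\E\,[\e^{\lambda'W}\rho(b+W)].
\]
Choosing for $-\lambda$ a supergradient of $\ln\rho$ at $b$ gives
$R\le\ln\rho(b)$.

For the converse, let $Z:=\{w:|B_i'w|\le\theta/4\mbox{ for all }i\}$. If
$w\in Z$, then (\ref{crude}) applies to $x=x^0+B'w/\theta$, and so
\begin{align*}
\ln\rho(b+w)&\ge(1-\theta)\ln\rho(b)+\theta\ln\rho(b+w/\theta)\\
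&\ge\ln\rho(b)-4\theta m-2|w|^2/\theta .
\end{align*}
Since $Z$ is symmetric, for every $\lambda$ we have
\[
\E\,[\e^{\lambda'W-2|W|^2/\theta}1_Z(W)]\ \ge\
(1+4\delta/\theta)^{-m/2}\Pr(\widetilde W\in Z),
\]
where $\widetilde W$ is a centered Gaussian vector of covariance at most
$\delta I$. By \v Sid\'ak's inequality \cite{Si}, the Gaussian measure of an
intersection of symmetric slabs is at least the product of their measures.
With Chebyshev's inequality this gives
\[
\Pr(\widetilde W\in Z)\ge\prod_i(1-16\theta|B_i|^2)\ge\e^{-32\theta m}.
\]
Therefore $R\ge\ln\rho(b)-O(\theta m)$.
\end{proof}

We next change the arguments of $\J$ one at a time. Let $\gamma$ be the standard
normal density, let $\ell_i:=|B_i|^2/\delta$, and let
\[
\widetilde w_z(t):=\exp\big(-\tfrac\alpha2t^2-\tfrac\kappa2(t+z)_-^2\big).
\]

\begin{lemma}\label{replace}
Let $r>0$. The following hold for the $i$th argument of $\J$, uniformly in the
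other arguments.
\begin{itemize}
\item[(a)] If $\ell_i\le1$, replacing $e_r$ with $\gamma$ changes $\J$ by
$O\big(\sqrt{\ell_i}\,(\ell_i+\chi(r))\big)$.
\item[(b)] Replacing $w_r$ with $\widetilde w_{\min(r,M)}$ decreases $\J$ by at
most $O(\eta(1+r))$.
\item[(c)] If $\theta^4\le z\le r$, replacing $w_r$ with $\widetilde w_z$
increases $\J$ by at most $O(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\ell=\ell_i$ and fix $u_j$ for $j\ne i$. Let $\e^{-U(t)}$ be the integral
over $(\xi_j)_{j\ne i}$ at $\xi_i=t$, without the factor $\e^{u_it}\mu_i(t)$. It
is positive and log-concave, so it is either finite for all $t$ or infinite for
all $t$. The second case plays no role in the infimum.

In the first case, $\e^{\ell t^2/2-U(t)}$ is the Laplace transform of the image
of a log-concave measure under the linear form
$T:=\delta^{-1}\sum_{j\ne i}B_i'B_j\xi_j$. Hence $U''=\ell-\mathrm{Var}(T)$ and
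$|U'''|=|\E(T-\E T)^3|$, under a log-concave law depending on $t$. By convexity
of $U$ and Borell's inequality,
\[
0\le U''\le\ell,\qquad U'''=O(\ell^{3/2}).
\]
Now $\J$ is the infimum over $(u_j)_{j\neq i}$ of
\[
J_U(\mu_i):=\inf_{a\in\R}\ln\int\e^{at-U(t)}\mu_i(t)\,dt .
\]
So it suffices to prove the three statements for $J_U$. Adding an affine
function to $U$ does not affect them. We may thus assume $U(0)=U'(0)=0$, and
then $0\le U(t)\le\ell t^2/2$.

(a) For a centered probability density $\mu$, Jensen's inequality and the choice
$a=0$ give
\[
-\E_\mu U\le J_U(\mu)\le\min\{0,\,-\E_\mu U+\tfrac12\E_\mu U^2\}.
\]
If $r\le2$, it follows that $J_U(e_r)=-\frac12r^2U''(0)+O(\ell^{3/2})$, and
likewise $J_U(\gamma)=-\frac12U''(0)+O(\ell^{3/2})$. The claim follows from
$\ell|r-1|\le\sqrt\ell\,(\ell+(r-1)^2)$ and $(r-1)^2\le4\chi(r)$.

If $r\ge2$, then $r\le7\chi(r)$, and it is enough to show that both values lie
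in $[-r\sqrt\ell,0]$. This is clear for $\gamma$, and for $e_r$ when
$r\sqrt\ell\le1$. Otherwise, note that $J_U(w_r)=1+\ln r+J_U(e_r)$ is
nondecreasing in $r$. Comparing $r$ with $\ell^{-1/2}$ gives
$J_U(e_r)\ge-\frac12-\ln(r\sqrt\ell)\ge-r\sqrt\ell$.

(b) The integral $\int\e^{at-U}w_r$ is finite exactly for $a<U'(+\infty)$, and
it tends to infinity at both ends of this interval. So $\e^{-U}w_r$ has a
centered tilt $S$. The variable $S+r$ is nonnegative and log-concave with mean
$r$, whence $\E S^2=O(r^2)$. Let $\beta:=\min(1,1/(\eta r))$. Then
$\beta S\ge-\min(r,M)$ and $U(\beta S)\le U(S)$. Applying (\ref{gibbs}) to
$\beta S$ gives
\[
J_U(\widetilde w_{\min(r,M)})\ge J_U(w_r)+\ln\beta-\tfrac\alpha2\beta^2\E S^2
\ge J_U(w_r)-\eta r-O(\eta).
\]

(c) By monotonicity we may take $r=z$. Let
$q(t):=\e^{at-U(t)-J_U(w_z)}$ for $t\in\R$, with $a$ optimal for $w_z$. On
$[-z,\infty)$ this is the density of the centered tilt $S$. The survival
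function of $S$ is log-concave, so $\Pr(S+z\ge t)\le\e^{-q(-z)t}$ for $t\ge0$.
Integrating gives $q(-z)\le1/z$.

Let $\beta:=-(\ln q)'(-z)$, so that $q(-z+t)\le q(-z)\e^{-\beta t}$ for all real
$t$. Since $q$ has mass $1$ on $[-z,\infty)$, we get $\beta\le q(-z)\le1/z$.
Using the same $a$ for $\widetilde w_z$ now gives
\[
J_U(\widetilde w_z)-J_U(w_z)\le\int_0^\infty q(-z-t)\,\e^{-\kappa t^2/2}dt
\le\frac1z\int_0^\infty\e^{t/z-\kappa t^2/2}dt .
\]
This is $O(\eta)$ because $\kappa z^2\ge\eta^{-2}$.
\end{proof}

Split the coordinates into the \emph{heavy} ones,
$H:=\{i:|B_i|^2>\theta^{11}\}$, and the remaining \emph{light} ones, $L$. Let
$k:=|H|$, so that
\begin{equation}\label{few}
\eta k\le\theta m .
\end{equation}
With $B_H$ and $B_L$ the corresponding submatrices, put
\[
\Sigma:=\delta I+B_LB_L',\qquad Q:=B_H'\Sigma^{-1}B_H .
\]
Then $0\preceq Q\preceq\delta^{-1}I$. The square root of $\Gamma$ cancels in
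$|B_i|^2$, $Q$ and $\det\Sigma$, so these are rational and computable in
polynomial time. For $z\in\R^k$ define
\begin{align}
V_z(\xi)&:=\tfrac12\xi'(Q+\alpha I)\xi+\tfrac\kappa2|(\xi+z)_-|^2,\nonumber\\
\Psi(z)&:=\inf_{u\in\R^k}\ln\int_{\R^k}\e^{u'\xi-V_z(\xi)}\,d\xi,\label{defPsi}
\end{align}
with $\Psi:=0$ if $k=0$. Finally, let
$\psi(x):=-\sum_{i\in L}\chi(x_i)-\sum_{i\in H}x_i$, and let $\cK$ be the
rational polytope of all pairs $(x,z)$ with
\[
ADx=y,\qquad\theta^4\le x_i\le9m/\delta\ \ (i\le n),\qquad
\theta^4\le z_i\le\min(x_i,M)\ \ (i\in H).
\]

\begin{theorem}\label{formula}
Under (\ref{slater}),
\[
\ln\rho(b)=\max_{(x,z)\in\cK}\{\psi(x)+\Psi(z)\}-\tfrac12\ln\det(2\pi\Sigma)
+O(\theta m).
\]
\end{theorem}

\begin{proof}
By (\ref{defF}), $F(x)=\psi(x)+\J((w_{x_i})_{i\in H},(e_{x_i})_{i\in L})$. Put
\[
\widetilde F(x,z):=\psi(x)+\J\big((\widetilde w_{z_i})_{i\in H},
(\gamma)_{i\in L}\big).
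\]
In the last term the integral over $\xi_L$ is Gaussian. It equals
\[
\det(\Sigma/\delta)^{-1/2}\exp\big(-\tfrac12\xi_H'Q\xi_H+u_L'R_1\xi_H
+\tfrac12u_L'R_2u_L\big)
\]
for some matrices $R_1$ and $R_2\succeq0$. The middle term is absorbed in $u_H$,
so $u_L=0$ is optimal, and
\[
\widetilde F(x,z)=\psi(x)+\Psi(z)-\tfrac12\ln\det(\Sigma/\delta).
\]
By Lemma \ref{smooth}, it remains to show that
$\max_{\cK}\widetilde F=F^*+O(\theta m)$.

For $i\in L$ we have $\sqrt{\ell_i}\le\theta^4$, and $\sum_i\ell_i=m/\delta$.
By Lemma \ref{replace}(a), replacing all light coordinates therefore costs
$O(\theta m+\theta^4\chi(x))$.

Let $(x,z)\in\cK$. Lemma \ref{replace}(c), (\ref{few}) and (\ref{Fbounds}) give,
for an absolute constant $C_0$,
\[
\widetilde F(x,z)\le F(x)+C_0\theta^4\chi(x)+O(\theta m)
\le(1-C_0\theta^4)F^*+O(\theta m).
\]
Since $F^*\ge-m/\delta$, this is at most $F^*+O(\theta m)$.

Conversely, let $x:=(1-2\theta^4)x^*+2\theta^4x^0$, where $x^*$ maximizes $F$,
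and let $z_i:=\min(x_i,M)$. By concavity and (\ref{Fbounds}),
$F(x)\ge F^*-2\theta m$ and $\chi(x)\le-F(x)\le m/\delta$. Also
$\theta^4\le x_i\le2+7\chi(x_i)$. Hence $(x,z)\in\cK$ and
$\eta\sum_{i\in H}(1+x_i)=O(\theta m)$. Lemma \ref{replace}(b) now gives
$\widetilde F(x,z)\ge F^*-O(\theta m)$.
\end{proof}

By Pr\'ekopa's theorem, $\Psi$ is an infimum of concave functions, so it is
concave. Let $S_z$ be the centered tilt of $\e^{-V_z}$, and let
\[
g(z):=\kappa\,\E\,(S_z+z)_- .
\]
Applying (\ref{gibbs}) to $\e^{-V_{\bar z}}$ and $S_z$ gives the first
inequality in
\begin{equation}\label{taylor}
-\tfrac\kappa2|\bar z-z|^2\ \le\ \Psi(\bar z)-\Psi(z)-g(z)'(\bar z-z)\ \le\ 0 .
\end{equation}
It forces every supergradient of $\Psi$ at $z$ to equal $g(z)$, which gives the
second. Moreover,
\begin{equation}\label{endpoint}
\Psi(M\one)=-\tfrac12\ln\det\big((Q+\alpha I)/2\pi\big)+O(\eta k).
\end{equation}
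For the upper bound, take $u=0$ and drop the last term of $V_z$. For the lower
bound, use (\ref{gibbs}) with $S\sim N(0,(Q+\alpha I)^{-1})$, noting that
$\kappa\E(S_i+M)_-^2\le\kappa\E S_i^4/M^2\le3\eta$.

\subsection{An explicit approximation of the gradient}

In this subsection $\theta$ is fixed. An \emph{instance} is any triple $(k,Q,z)$
with $k\ge1$, $0\preceq Q\preceq\delta^{-1}I_k$ and $z\in[0,M]^k$. The vector
$g(z)$ is defined for every instance. Let $W^0,W^1,\ldots$ be independent
standard Gaussian vectors in $\R^k$. A \emph{field} $Y$ assigns to each instance
a random vector in $\R^k$ that is a function of a fixed finite set of the $W^j$.
Put
\[
\|Y\|:=\sup_{\rm instances}\Big(\frac1k\,\E|Y|^2\Big)^{1/2}.
\]
``Uniformly bounded'' will mean bounded by a computable constant that depends on
neither the instance nor the coordinate. We write $\|\cdot\|_p$ for the
$L^p$-norm of a real random variable. For Wick products, Wiener chaos and
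hypercontractivity, see \cite{Ja}.

A \emph{diagram} is a finite connected rooted multigraph whose edges carry $Q$ or
$\diag(z)$, together with finitely many \emph{legs}. Each leg $l$ has a vertex
$u_l$ and a label $j_l$. The diagram defines the field
\[
Y_i=\sum_{\iota:\ \iota(o)=i}\ \prod_{e=(u,w)}T_e(\iota(u),\iota(w))\
{:}\prod_lW^{j_l}_{\iota(u_l)}{:}\ ,
\]
where the colons denote the Wick product. A diagram is \emph{admissible} if
every bridge has a leg on the side that does not contain the root. Let $\cA$ be
the rational span of the fields of admissible diagrams. It contains $\one$, $z$
and each $W^j$. Let $\Pi_r$ be the orthogonal projection onto polynomials of
degree at most $r$ in the Gaussian variables.

\begin{lemma}\label{algebra}
The space $\cA$ is closed under products, under $\Pi_r$ (in particular under
$\Pi_0=\E$), and under $P\mapsto Q(P-\E P)$. If $P\in\cA$, then $\E P$ is a
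combination of diagrams with no leg and no bridge, and each moment of $P_i$ is
uniformly bounded.
\end{lemma}

\begin{proof}
The map $\Pi_r$ discards the diagrams with more than $r$ legs. The map
$P\mapsto Q(P-\E P)$ discards those with no leg, and joins a new root to each of
the others by one edge. Both preserve admissibility.

By Wick's formula, the product of two diagrams is a sum over partial matchings
of legs of the first with legs of the second having the same label. In each term
the roots are identified, the vertices of matched legs are identified, and
matched legs are removed. Let $e$ be a bridge of the resulting graph, coming say
from the first diagram. Then $e$ was a bridge there, so there was a leg on its
far side. If that leg had been matched, the far side would be joined to the root
through the second diagram, and $e$ would not be a bridge. So the leg survives,
and the new diagram is admissible.

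An admissible diagram with no leg has no bridge. The last claim follows by
applying Lemma \ref{bounded}, after scaling the matrices, to the diagrams of
$\E P^r$.
\end{proof}

Call a field $Y$ \emph{approximable} if, given a rational $\tau>0$, one can
compute $P\in\cA$ with $\|Y-P\|\le\tau$. By Lemma \ref{algebra}, rational linear
combinations and the maps $Y\mapsto\E Y$ and $Y\mapsto Q(Y-\E Y)$ preserve this
property. Nonlinear maps need more care, because elements of $\cA$ have heavy
tails.

\begin{lemma}\label{closure}
Let $Y$ be approximable. Suppose that $|\E Y_i|$ and the Lipschitz constant of
$Y_i$, as a function of the Gaussian variables, are uniformly bounded. Then
$Y_-$ is approximable.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $T$ be a field with $\E T_i^2+\E|\nabla T_i|^2\le R^2$
uniformly. Suppose that for every $\tau$ one can compute $P\in\cA$ with
$\frac1k\sum_i\|T_i-P_i\|_{3/2}\le\tau$ on all instances. We claim that $T$ is
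approximable.

The Hermite expansion gives $\|T_i-\Pi_rT_i\|_2\le R/\sqrt r$. By
hypercontractivity, $\Pi_r$ has norm at most $2^{r/2}$ from $L^2$ to $L^3$, and
so also from $L^{3/2}$ to $L^2$. Thus $\bar P:=\Pi_rP\in\cA$ satisfies
\[
\frac1k\sum_i\|T_i-\bar P_i\|_2\le\bar\tau:=R/\sqrt r+2^{r/2}\tau ,
\]
and $\bar\tau$ is as small as we wish if we choose $r$ and then $\tau$.

Let $f(t):=\min(1,R/\sqrt t)$, with $f(0)=1$. Then $f(\E\bar P_i^2)\bar P_i$ is
the projection of $\bar P_i$ onto the ball of radius $R$ in $L^2$, which
contains $T_i$. Its distance to $T_i$ is therefore at most
$\min(2R,\|T_i-\bar P_i\|_2)$, and so
\[
\|T-f(\E\bar P^2)\bar P\|^2\le2R\bar\tau .
\]
By Lemma \ref{algebra}, $\E\bar P_i^2$ lies in a known bounded interval.
Replacing $f$ with a close rational polynomial on that interval gives an element
of $\cA$, and proves the claim.

\emph{Step 2.} Every power $Y^r$ is approximable. By Gaussian concentration,
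$\E\,\e^{2|Y_i|}$ is uniformly bounded. In particular $T=Y^{r+1}$ satisfies the
first hypothesis of Step 1. For $P,\bar P\in\cA$, H\"older's inequality gives
\[
\|Y_i^{r+1}-P_i\bar P_i\|_{3/2}\le
\|Y_i^r\|_6\|Y_i-P_i\|_2+\|P_i\|_6\|Y_i^r-\bar P_i\|_2 .
\]
First choose $P$ close to $Y$, so that the first term is small on average over
$i$. For this $P$, the norms $\|P_i\|_6$ are uniformly bounded. By induction we
can then choose $\bar P$ so close to $Y^r$ that the second term is small on
average. Step 1 applies.

\emph{Step 3.} By the solution of Bernstein's approximation problem for the
weight $\e^{-|t|}$ (see \cite{Lu}), for every $\tau>0$ there is a rational
polynomial $q$ with $\sup_t\e^{-|t|}|t_--q(t)|<\tau$. One can be found by
enumeration, since this supremum is computable. The field $q(Y)$ is approximable
by Step 2, and $\|(Y_i)_--q(Y_i)\|_2^2\le\tau^2\,\E\,\e^{2|Y_i|}$.
\end{proof}

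\begin{theorem}\label{gradient}
Given $\theta$ and a rational $\tau>0$, one can compute a rational combination
$P$ of diagrams with no leg and no bridge such that, on every instance,
\[
\sum_{i=1}^k|g_i(z)-P_i|\le\tau k .
\]
Consequently, on rational instances $g(z)$ can be computed within
$\ell^1$-distance $2\tau k$, in time $C(\theta,\tau)$ times a fixed polynomial
in the input length, with $C$ computable.
\end{theorem}

\begin{proof}
The function $V=V_z$ is $\alpha$-strongly convex, and its gradient is Lipschitz
with constant $\Lambda:=\delta^{-1}+\alpha+\kappa$. For a rational
$0<h\le1/\Lambda$, consider the centered Langevin iteration $\xi^0:=0$,
\[
\xi^{j+1}:=\xi^j-h\big(\nabla V(\xi^j)-\E\nabla V(\xi^j)\big)+\sqrt{2h}\,W^j,
\]
where $\nabla V(\xi)=(Q+\alpha I)\xi-\kappa(\xi+z)_-$. The map
$\xi\mapsto\xi-h\nabla V(\xi)$ is $(1-\alpha h)$-Lipschitz. So $\xi^j$ is a
$j\sqrt{2h}$-Lipschitz function of the Gaussian variables. It is also centered,
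so that $Q\xi^j=Q(\xi^j-\E\xi^j)$. By induction and Lemma \ref{closure}, the
fields $\xi^j$ and $(\xi^j+z)_-$ are approximable.

We compare $\xi^j$ with $S_z$ by the usual synchronous coupling \cite{Dal}. Let
the density of $S_z$ be proportional to $\e^{u'\xi-V(\xi)}$. Integration by
parts gives $\E\nabla V(S_z)=u$ and $\E|\nabla V(S_z)-u|^2\le\Lambda k$. Strong
convexity gives $\E|S_z|^2\le k/\alpha$. Let $(\zeta_t)$ be the stationary
solution of
\[
d\zeta_t=-(\nabla V(\zeta_t)-u)\,dt+\sqrt2\,d\mathcal B_t ,
\]
where the Brownian motion $\mathcal B$ has increment $\sqrt h\,W^j$ on
$[jh,(j+1)h]$. Each $\zeta_t$ has the law of $S_z$, and
$\E|\zeta_t-\zeta_{jh}|^2\le9hk$ on that interval.

The difference $\xi^{j+1}-\zeta_{(j+1)h}$ is the sum of two terms. The first is
obtained by centering
\[
(\xi^j-h\nabla V(\xi^j))-(\zeta_{jh}-h\nabla V(\zeta_{jh})).
\]
The second is $\int_{jh}^{(j+1)h}(\nabla V(\zeta_t)-\nabla V(\zeta_{jh}))\,dt$.
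Centering does not increase the $L^2$-norm. Hence
$d_j:=(\frac1k\E|\xi^j-\zeta_{jh}|^2)^{1/2}$ satisfies
$d_{j+1}\le(1-\alpha h)d_j+3\Lambda h^{3/2}$, and
\[
d_j\le(1-\alpha h)^j\alpha^{-1/2}+3\Lambda\sqrt h/\alpha .
\]
Choose $h$ and then $j$ so that this is at most $\tau/(2\kappa)$. Compute
$\bar P\in\cA$ with $\|(\xi^j+z)_--\bar P\|\le\tau/(2\kappa)$. Then
$P:=\kappa\E\bar P$ has the required property. The last statement follows by
applying Lemma \ref{evaluate} to each diagram of $P$, after scaling the
matrices.
\end{proof}

\subsection{The algorithm}

\begin{theorem}\label{main}
There are an absolute constant $a$, a computable function $C$ and a
deterministic algorithm with the following property. Given a rational
$\epsilon>0$ and rational data $(A,y,c)$ of length $s$, with $A$ of rank $m$ and
satisfying (\ref{slater}), it computes in time $C(\epsilon)s^a$ a rational
number $\hat v$ such that
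\[
|\hat v-\ln v(y)|\le\epsilon m .
\]
\end{theorem}

\begin{proof}
Take for $\theta$ a small constant multiple of $\min(\epsilon,1)$. By
(\ref{exact}) and Theorem \ref{formula}, it suffices to compute
$\Theta:=\max_{\cK}\{\psi(x)+\Psi(z)\}$ within $O(\theta m)$. By Theorem
\ref{gradient}, for rational $z\in[0,M]^k$ we can compute $\hat g(z)$ within
$\ell^1$-distance $\eta k/M$ of $g(z)$. By rounding a more accurate answer, we
may take its entries to be multiples of $\eta/(2M)$. Let
$N:=\lceil\eta^{-15}\rceil$.

We first find a near-maximizer by the conditional gradient method \cite{FW}.
Start from $(x^0,z^0)\in\cK$ with $z^0:=x^0_H$. For $j=1,\ldots,N$, find
$(\bar x,\bar z)\in\cK$ that maximizes $\psi(x)+\hat g(z^{j-1})'z$ within
$\theta$, and set
\[
(x^j,z^j):=(1-1/j)(x^{j-1},z^{j-1})+(\bar x,\bar z)/j .
\]
Each step reduces to a linear program. Indeed, on $[\theta^4,9m/\delta]$ the
function $\chi$ is within $\theta/(2n)$ of a maximum of $(n/\theta)^{O(1)}$
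rational affine functions.

Let $\Delta_j:=\Theta-\psi(x^j)-\Psi(z^j)$. The second inequality in
(\ref{taylor}) gives
\[
\psi(\bar x)-\psi(x^{j-1})+g(z^{j-1})'(\bar z-z^{j-1})
\ge\Delta_{j-1}-\theta-\eta k .
\]
The first inequality in (\ref{taylor}), concavity of $\psi$ and (\ref{few}) then
give
\[
j\Delta_j\le(j-1)\Delta_{j-1}+2\theta m+\kappa M^2k/(2j).
\]
Since $\kappa M^2=\eta^{-13}$, summing over $j$ yields $\Delta_N=O(\theta m)$.

It remains to evaluate $\Psi$ at $z=z^N$. Let $d:=(M\one-z)/N$. Summing
(\ref{taylor}) along the segment from $z$ to $M\one$ gives
\[
\Psi(z)=\Psi(M\one)-\sum_{j=0}^{N-1}\hat g(z+jd)'d+O(\eta k+\kappa M^2k/N).
\]
The error is $O(\theta m)$, and $\Psi(M\one)$ is given by (\ref{endpoint}).

Altogether we minimize the LBF once, solve $N$ linear programs, evaluate
$\hat g$ at $2N$ points, and compute some determinants and logarithms. Because
$\hat g$ is rounded, the size of the linear programs does not grow with $j$, and
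the iterates are averages of their solutions. So the time is a computable
function of $\epsilon$ times a fixed polynomial in $s$.
\end{proof}

\begin{cor}\label{sub}
There are a deterministic polynomial-time algorithm and a nonincreasing function
$\epsilon(s)\to0$ such that, on data of length $s$ as in Theorem \ref{main}, the
algorithm computes $\ln v(y)$ within $\epsilon(s)\,m$. Since $s\ge m$, it
approximates $v(y)$ within a factor $\e^{o(m)}$, uniformly in $n$ and in the
data.
\end{cor}

\begin{proof}
Run the algorithm of Theorem \ref{main} with $\epsilon=1$. Then run it with
$\epsilon=1/2,1/3,\ldots$ for $s^{a+1}$ steps in total, and return the last
completed answer. The run with $\epsilon=1/j$ is completed as soon as
$s\ge\sum_{i\le j}C(1/i)$.
\end{proof}

\begin{rem}\label{power}
Suppose that a deterministic polynomial-time algorithm had error at most
$m^{1-\beta}$ on $\ln v(y)$, for some fixed $\beta>0$. Applied to a product of
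$r$ copies of an instance, it would give $\ln v(y)$ within
$m^{1-\beta}r^{-\beta}$. This would be a deterministic fully polynomial
approximation scheme for the volume of polytopes given by inequalities. The same
amplification is known for the permanent; see \cite{KLM}.
\end{rem}

\begin{ex}[$L^p$-norms in linear programming]
Let $\Omega:=\{x\in\R^n_+:Ax\le y\}$ with rational data, and assume strict
primal and dual feasibility. Then $\|\e^{c'x}\|^p_{L^p(\Omega)}$ is the function
(\ref{defv}) for the matrix $[A\ I]$ and the cost $(pc,0)$. This is the function
whose Cram\'er transform is identified in \cite{LZ}. For integer $p\ge1$,
Corollary \ref{sub} computes it within a factor $\e^{o(m)}$.
\end{ex}

\begin{ex}[Transportation polytopes]
The nonnegative $r\times t$ matrices, $r,t\ge2$, with given positive rational
row and column sums of equal total form a polytope with $m=r+t-1$. Its volume is
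obtained in deterministic polynomial time within a factor $\e^{o(r+t)}$,
compared with $\e^{O(r+t)}$ in \cite{BR}.
\end{ex}

\begin{ex}[Polytopes given by their facets]
Let $\{u\in\R^d:Gu\le h\}$ be a full-dimensional rational polytope, where $G$
has $n$ nonzero rows. The map $u\mapsto h-Gu$ sends it onto a polytope
$\Omega(y)$ with $m=n-d$, and multiplies volume by $\sqrt{\det G'G}$. So its
volume is obtained within a factor $\e^{o(n-d)}$. In particular, when $n=O(d)$,
the $d$th root of the volume is computed within a factor $1+o(1)$ in
deterministic polynomial time.
\end{ex}

\end{document}
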